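# A sharp overlap threshold for nonconvex penalized matrix completion in causal panel data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix completion with a SCAD or MCP penalty on the singular values has been proposed for imputing control outcomes in panel data. We study when its global minimizer is accurate. The answer depends on the overlap, which is the share of each latent factor carried by the never-treated units and by the pre-treatment periods.

Under simultaneous adoption, an explicit overlap condition makes every global minimizer minimax rate optimal. No assumption on signal strength, incoherence, spikiness or unconfoundedness is needed. For equal unit and time overlap and concavity parameter $\gamma\ge 40$, the condition is sharp. For MCP the threshold is $((\gamma+1)/(3\gamma-1))^2$, and below it the estimator can be inconsistent even without noise. Under staggered adoption, the estimator is optimal when all factors are strong, but with weak factors it can fail at every overlap below one. Finally, we give a weighted version that works at every positive overlap. Its global minimizer is unique and is found by a linearly convergent iteration.

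**Keywords:** Staggered adoption, SCAD, MCP, Global minimizer, Phase transition, Minimax rate

# Chapter 1. Introduction

To evaluate a policy from panel data, one must impute the outcomes that treated units would have had without treatment. Athey et al. [2021] did this by matrix completion with a nuclear norm penalty. Kim [2023] replaced that penalty by SCAD [Fan and Li, 2001] or MCP [Zhang, 2010], which leave large singular values unshrunk. The main result of that thesis, Theorem 3.5.1, is an error bound for any global minimizer. As Section 2.2 shows, the bound cannot hold as stated, since it lacks an identification condition and omits one unavoidable term.

Adding an identification condition does not settle the matter. The loss ignores the missing entries, and the penalty is bounded. An arbitrarily large component can therefore be placed on the missing entries at a fixed cost.

This paper has two aims: (1) to determine when the nonconvex estimator attains the optimal rate, and (2) to repair it where it does not. The results are as follows.

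| Estimator | Adoption | Singular values | Result |
|---|---|---|---|
| Original | Block | Arbitrary | Optimal above an explicit overlap threshold (Theorem 3.2.1), sharp for equal overlaps and $\gamma\ge40$ (Theorem 3.2.2) |
| Original | Staggered | Arbitrary | Can be inconsistent at any overlap below one (Theorem 3.2.2) |
| Original | Staggered | All large | Optimal at any fixed positive overlap (Theorem 3.2.3) |
| Weighted | Either | Arbitrary | Unique, computable, and optimal at any fixed positive overlap (Theorem 3.2.4) |

The upper bounds in the table allow adoption to depend on the outcomes. Kim [2023, Chapter 4] leaves this extension for future work.

Chapter 2 fixes notation and reviews earlier results. Chapter 3 defines the weighted estimator and states the theorems, and Chapter 4 concludes. Appendix A treats computation, and Appendix B contains the proofs.

# Chapter 2. Review: matrix completion for panel data

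## 2.1 Setup and notation

We write $\xi_j(A)$ for the $j$-th largest singular value of $A$. The operator, Frobenius, nuclear and max norms are $\|A\|$, $\|A\|_F$, $\|A\|_{tr}$ and $\|A\|_{\max}$. We put $\|A\|_{(k)}^2=\sum_{j\le k}\xi_j(A)^2$, and $|v|$ is the Euclidean norm.

The control outcomes are $Y=L^*+\varepsilon\in\mathbb R^{N\times T}$, where $L^*$ has rank $r$ and singular values $\xi_j^*$. They are observed on $\mathcal O=\{(i,t):t\le t_i\}$, with $t_i\in[T]$. The map $\mathcal P_{\mathcal O}$ sets the other entries to zero, and $\mathcal P^\perp_{\mathcal O}$ is its complement. We write
$$E=\mathcal P_{\mathcal O}(Y-L^*),\qquad \mathrm{MSE}(L)=\|L-L^*\|_F^2/(NT).$$

Let $\mathcal I=\{i:t_i=T\}$, $N_0=|\mathcal I|$, $T_0=\min_i t_i$ and $\mathcal J=[T_0]$. The set $\mathcal O_+=(\mathcal I\times[T])\cup([N]\times\mathcal J)$ is always observed. The structure is called *block* if $\mathcal O=\mathcal O_+$, and *staggered* in general.

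**Assumption 2.1.1.** The entries of $\varepsilon$ are independent, centered and $\sigma$-sub-Gaussian.

Unless stated otherwise, the $t_i$ may depend on $L^*$ and $\varepsilon$ in any way.

**Definition 1 (Overlap).** A matrix has *unit overlap* $p$ if $|u_{\mathcal I}|^2\ge p|u|^2$ for all $u$ in its column space. It has *time overlap* $q$ if $|v_{\mathcal J}|^2\ge q|v|^2$ for all $v$ in its row space. If both hold, it has overlap $(p,q)$.

This is the lower half of the sub-block condition of Yan and Wainwright [2024, (4.1)].

Fix $\beta\in[0,1]$ and $\gamma>1+\beta$. For $\lambda>0$, define the penalty by
$$g(0)=0,\qquad g'(x)=\min\Big\{\lambda,\frac{(\gamma\lambda-x)_+}{\gamma-\beta}\Big\}.$$
MCP is the case $\beta=0$ and SCAD is the case $\beta=1$. For $x\ge\gamma\lambda$ the penalty equals $g_\infty=(\gamma+\beta)\lambda^2/2$. The estimator $\widehat L$ is a global minimizer of
$$F(L)=\tfrac12\|\mathcal P_{\mathcal O}(Y-L)\|_F^2+G(L),\qquad G(L)=\sum_j g(\xi_j(L)).\tag{2.1}$$
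This is problem (3.10) of Kim [2023], multiplied by $|\mathcal O|/2$ and reparametrized.

## 2.2 Review of existing studies

Kim [2023, Theorem 3.5.1] assumes $\|L^*\|_{\max}\le\alpha$ and imposes the same constraint on the estimator. The adoption times are independent of each other and of $\varepsilon$, with $P(t_i=T)\ge p_c$. Following Gui et al. [2016], the singular values are divided into $r_1$ large and $r_2$ small ones. Up to logarithms, the claim is
$$\mathrm{MSE}(\widehat L)\lesssim\frac{\sigma^2r_1}{Np_c^2}+\frac{\sigma^2r_2}{(N\wedge T)p_c^2}+\frac{\alpha^2}{\sqrt N\,p_c}.\tag{2.2}$$
In our normalization, the proof takes $\gamma-\beta=8/p_c$.

Two examples show that no estimator satisfies (2.2) under those assumptions alone.

1. Let $L^*=uv^\top$, where the $u_i$ are random signs and $v$ is the indicator of the last $T/2$ periods. Treat each unit after time $T/2$ with probability $1/2$. The signs of the treated units are independent of the data, so the MSE stays bounded away from zero. A condition such as time overlap is therefore needed.
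2. Let nothing be missing, and let $L^*=u\mathbf 1_T^\top$ with $u_i=1\pm\sigma/\sqrt T$ at random. Every estimator misjudges a constant fraction of the signs, so its MSE is at least of order $\sigma^2/T$. For $T=N^{1/4}$ we have $r_2=0$, and (2.2) would give order $N^{-1/2}$.

Later work obtains valid rates with other estimators. Building on Bai and Ng [2021], Yan and Wainwright [2024] prove instance-optimal entrywise bounds for a spectral method. Bordino et al. [2026] treat linear functionals in multilayer panels. Choi and Yuan [2023] apply the nuclear norm to subpanels with few missing entries. These results require every nonzero singular value to exceed the noise level, and they take the adoption pattern as fixed relative to the noise. They do not cover (2.1). Selection on past shocks is studied for synthetic control by Arkhangelsky and Hirshberg [2023].

It is known that low-rank approximation with missing entries may have no solution [Gillis and Glineur, 2011; Tanner et al., 2019]. To our knowledge, no threshold for this behavior has been found for (2.1).

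# Chapter 3. Global minimizers of the nonconvex problem

## 3.1 The proposed estimator

Let $\eta>0$ be the constant fixed in Appendix A, which depends only on $\beta$ and $\gamma$. Given $p,q\in(0,1]$, let $D_1$ be diagonal with entries $1$ on $\mathcal I$ and $\eta\sqrt p$ elsewhere. Let $D_2$ be diagonal with entries $1$ on $\mathcal J$ and $\eta\sqrt q$ elsewhere. The weighted estimator is
$$\widehat L_w=\operatorname*{argmin}_L\ \tfrac12\big\|\mathcal P_{\mathcal O_+}\big(D_1(Y-L)D_2\big)\big\|_F^2+G(D_1LD_2).\tag{3.1}$$
Row and column weights are familiar from nonuniform random sampling [Negahban and Wainwright, 2012]. Here they raise the overlap above the threshold. The reduction to a single missing block follows Bai and Ng [2021].

## 3.2 Theoretical results

### The original estimator

Let $h(x)=\min_{y\ge0}\{\frac12(x-y)^2+g(y)\}$. Then $h(0)=0$, $h(\infty)=g_\infty$ and
$$h'(x)=\min\Big\{x,\ \lambda,\ \frac{(\gamma\lambda-x)_+}{\gamma-\beta-1}\Big\}.$$
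The threshold is expressed through
$$\psi(p)=\sup_{x>0}\frac{h(x)-h(\sqrt p\,x)}{g_\infty},$$
which does not depend on $\lambda$. Our main theorem is deterministic. It is proved in Appendix B.1.1.

**Theorem 3.2.1.** *Let $p,q\in(0,1]$ satisfy*
$$\psi(p)+\psi(q)<1.\tag{3.2}$$
*There are $c,C,K>0$, depending only on $p,q,\beta,\gamma$, with the following property. Suppose the structure is block, $L^*$ has overlap $(p,q)$, and $\|E\|\le c\lambda$. Then $F$ has a global minimizer, and every global minimizer satisfies*
$$\|\widehat L-L^*\|\le C\lambda,\qquad \|\widehat L-L^*\|_F^2\le C\Big(\|E\|_{(r_1)}^2+\sum_{j>r_1}(\xi_j^*)^2\Big),\tag{3.3}$$
*where $r_1=\#\{j:\xi_j^*\ge K\lambda\}$.*

Large singular values thus contribute only noise, with no bias from $\lambda$. Every block structure has $\|E\|\le2\|\varepsilon\|$. Under Assumption 2.1.1, take $\lambda$ to be a large constant multiple of $\sigma\sqrt{N+T}$. Then, with probability at least $1-e^{-(N+T)}$,
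$$\mathrm{MSE}(\widehat L)\le C\sigma^2r\Big(\frac1N+\frac1T\Big).\tag{3.4}$$
This holds however the treated units were selected. It has no logarithm and no term in $\alpha$. For $p,q<1$ it cannot be improved even if all entries are observed (Appendix B.1.6).

Condition (3.2) holds whenever $p+q>1$. For $p=q$, define
$$\chi=\frac{(\gamma-\beta-1)(\gamma+\beta)}{2\gamma^2},\qquad p_*=\Big(\frac{1-\chi}{1+\chi}\Big)^2.$$
If $\gamma\ge8$, or if $\beta=0$ and $\gamma\ge3$, then (3.2) says exactly that $p>p_*$ (Lemma B.1.1). In particular,
$$p_*^{\rm MCP}=\Big(\frac{\gamma+1}{3\gamma-1}\Big)^2,\qquad p_*^{\rm SCAD}=\Big(\frac{\gamma^2+\gamma+2}{3\gamma^2-\gamma-2}\Big)^2.$$
The first equals $1/4$ at $\gamma=3$, and both tend to $1/9$ as $\gamma\to\infty$.

The next theorem shows that $p_*$ is the true threshold for $\gamma\ge40$. That range contains the tuning in the proof of (2.2) whenever $p_c\le1/5$. The theorem also shows that Theorem 3.2.1 does not extend to general staggered structures. Its proof is in Appendix B.1.2.

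**Theorem 3.2.2.** *Consider any of the following cases:*

*(a) block structure, $\gamma\ge40$ and $p<p_*$;*

*(b) block structure and $p\le1/(4\gamma^2)$;*

*(c) staggered structure and $p<1$.*

*There are an integer $k_0$ and a constant $c>0$ with the following property. For every $n$ and $\lambda$, there is a noiseless $k_0n\times k_0n$ panel of the given structure, with overlap $(p,p)$, for which $F$ has no global minimizer. Its rank is $2$ in (a) and (b), and at most $k_0$ in (c).*

*If $\alpha>0$ is fixed and $\lambda=o(n)$, then for all large $n$ we have $\|L^*\|_{\max}\le\alpha$, and every minimizer of $F$ over $\{\|L\|_{\max}\le\alpha\}$ has MSE at least $c\alpha^2$.*

These examples have singular values of order $\lambda$. If all factors are strong, the original estimator is optimal for every staggered structure (Appendix B.1.3).

**Theorem 3.2.3.** *Under Assumption 2.1.1, let $p,q\in(0,1]$ and $\lambda^2\ge C_0\sigma^2r(N+T)\log(2T)$, where $C_0$ is an absolute constant. Suppose $\xi_r^*\ge15\gamma\lambda/\sqrt{pq}$. With probability at least $1-2e^{-(N+T)}$, the following holds for all staggered structures under which $L^*$ has overlap $(p,q)$. The function $F$ has a global minimizer, and each one satisfies (3.4) with $C=C(p,q,\gamma)$.*

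### The weighted estimator

The next result needs neither a threshold nor strong factors. It also allows $N_0/N$ and $T_0/T$ to vanish (Appendix B.1.4).

**Theorem 3.2.4.** *There are $C_0,C,K$, depending only on $\beta,\gamma$, with the following property. Under Assumption 2.1.1, fix $\mu\in(0,1]$ and $x>0$, and set*
$$p=\frac{\mu N_0}N,\quad q=\frac{\mu T_0}T,\quad \ell=\log\frac{eN}{N_0},\quad \lambda^2=C_0\sigma^2(N_0\ell+T_0+x).$$
*With probability at least $1-e^{-x}$, whenever $N_0\ge1$ and $L^*$ has overlap $(p,q)$, problem (3.1) has a unique global minimizer, the iteration of Appendix A converges to it linearly, and*
$$\mathrm{MSE}(\widehat L_w)\le\frac{C\sigma^2}{\mu^2}\Big\{\frac r{N_0}+\frac r{T_0}+(1+r_2)\Big(\frac\ell{T_0}+\frac x{N_0T_0}\Big)\Big\}.\tag{3.5}$$
*Here $r_2=\#\{j\le r:\xi_j^*<K\lambda/\sqrt{pq}\}$. If adoption is independent of $\varepsilon$, then $\ell$ may be replaced by $1$ throughout.*

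In the sampling model of Kim [2023], unit overlap need not be assumed (Appendix B.1.5).

**Corollary 3.2.5.** *Under Assumption 2.1.1, suppose $\|L^*\|_{\max}\le\alpha$, the $t_i$ are independent with $P(t_i=T)\ge p_c$, and $L^*$ has time overlap $q$ almost surely. Take $p=p_c/3$ and $\lambda^2=C_0\{\sigma^2(N+T)+\alpha^2T\log(N+T)\}$. With probability at least $1-(N+T)^{-2}$,*
$$\mathrm{MSE}(\widehat L_w)\le\frac{Cr}{q\,p_c}\Big(\frac{\sigma^2}{N\wedge T}+\frac{\alpha^2\log(N+T)}N\Big),$$
*where $C_0$ and $C$ depend only on $\beta,\gamma$.*

For fixed $q$, compare this with (2.2) at $r_2=r$. The noise term gains a factor $p_c$ and loses its logarithms. The term in $\alpha$ has $r\log(N+T)/N$ in place of $N^{-1/2}$.

The logarithm in (3.5) is a real cost of outcome-dependent adoption (Appendix B.1.6).

**Theorem 3.2.6.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $N_0\le N/2$, $T_0\le T/2$ and $1\le r\le N_0\wedge T_0$. For every estimator there are a matrix $L^*$ of rank at most $r$ and a randomized adoption rule such that*
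$$\mathbb E\,\mathrm{MSE}\ge c\sigma^2\Big(\frac r{N_0}+\frac{r+\log(N/N_0)}{T_0}\Big),$$
*where $c>0$ is absolute. The rule always gives a block structure with parameters $N_0,T_0$ and overlap $(N_0/(4N),T_0/(4T))$. The nonzero singular values of $L^*$ can be required to exceed any given level. Without the logarithm, the bound holds for deterministic adoption.*

Hence, for fixed $\mu\le1/4$ and fixed $x$, the rate in (3.5) is optimal if $r_2$ is bounded, or $N_0\asymp N$, or adoption is independent of the noise.

# Chapter 4. Conclusions

Identifiability alone does not make SCAD or MCP completion accurate. With weak factors, the original estimator needs enough overlap under block adoption, and no fixed overlap below one protects it under general staggered adoption. The weighted estimator removes both restrictions and makes the global minimizer computable.

Several questions remain. Sharpness of (3.2) is proved only for $p=q$ and $\gamma\ge40$. The weighted estimator needs lower bounds on the overlap and discards the observations outside $\mathcal O_+$. We also give no entrywise inference, which Yan and Wainwright [2024] provide for strong factors.

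# Appendix A

## A.1 Computation of the global minimizer

Put $\kappa=(\gamma-\beta)/(\gamma-\beta-1)$. The function $G+\|\cdot\|_F^2/(2(\gamma-\beta))$ is convex, so $L\mapsto\frac12\|X-L\|_F^2+G(L)$ is $1/\kappa$-strongly convex. Its unique minimizer $\mathcal D(X)$ is therefore $\kappa$-Lipschitz in Frobenius norm.

By von Neumann's trace inequality, $\mathcal D$ replaces each singular value $\xi$ by $\xi-h'(\xi)$, and the minimum value is
$$\mathcal H(X)=\sum_jh(\xi_j(X)).$$
In particular, $\|\mathcal D(X)-X\|\le\lambda$, and $\mathcal D$ removes all singular values up to $\lambda$.

Call $X$ a *completion* if $\mathcal P_{\mathcal O}X=\mathcal P_{\mathcal O}Y$. The value $F(L)$ is the minimum of $\frac12\|X-L\|_F^2+G(L)$ over completions. Hence, for every completion $X$ and every $L$,
$$F(\mathcal D(X))\le\mathcal H(X),\qquad \mathcal H(\mathcal P_{\mathcal O}Y+\mathcal P_{\mathcal O}^\perp L)\le F(L).\tag{A.1}$$
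So a completion minimizing $\mathcal H$ yields a minimizer of $F$. Conversely, if $\widehat L$ minimizes $F$, then $\widehat X=\mathcal P_{\mathcal O}Y+\mathcal P^\perp_{\mathcal O}\widehat L$ minimizes $\mathcal H$ over completions, and $\widehat L=\mathcal D(\widehat X)$.

For a block structure, let $A=Y_{\mathcal I\mathcal J}$, and let $A_\lambda$ retain its singular values above $\lambda$. Let $X^0$ be the completion with missing block $Y_{\mathcal I^c\mathcal J}A_\lambda^\dagger Y_{\mathcal I\mathcal J^c}$, and iterate
$$X^{k+1}=\mathcal M(X^k),\qquad \mathcal M(X)=\mathcal P_{\mathcal O}Y+\mathcal P_{\mathcal O}^\perp\mathcal D(X).$$
The initial value is a principal component regression of the kind studied by Cai et al. [2016] and Agarwal et al. [2020]. The update is the nonconvex imputation step of Mazumder et al. [2020]. The following proposition, proved in Appendix B.2.5, shows that the limit is the global minimizer.

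**Proposition A.1.1.** *Let $\eta>0$ be sufficiently small in terms of $\beta,\gamma$. Suppose the structure is block, $L^*$ has overlap $(1-\eta^2,1-\eta^2)$, and $\|E\|\le\eta\lambda$. Then $F$ has a unique global minimizer, and*
$$\|\mathcal D(X^k)-\widehat L\|_F\le2^{-k}\lambda\sqrt{N\wedge T}.$$

We fix such an $\eta\le1/2$, no larger than the constant $c$ of Theorem 3.2.1 for $p=q=3/4$. To solve (3.1), run the iteration on $D_1YD_2$ with mask $\mathcal O_+$, and then undo the weights.

# Appendix B

## B.1 Proof of Theorems

### B.1.1 Proof of Theorem 3.2.1

We use three lemmas, proved in Section B.2. The first collects the properties of $\psi$.

**Lemma B.1.1.** *The function $\psi$ is continuous on $(0,1]$, and $\psi(p)\le1-p$. If $\int_Sdt/t\le\frac12\log(1/p)$, then $\int_Sh'\le g_\infty\psi(p)$. If $\gamma\ge8$, or $\beta=0$ and $\gamma\ge3$, then $\psi(p)<1/2$ exactly when $p>p_*$.*

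The second lemma measures the gain from deleting one component of the imputation error. It takes the place of restricted strong convexity.

**Lemma B.1.2.** *Let the structure be block, and let $L^*$ have overlap $(p,q)$. Write a completion as $X=L^*+E+H$, with $H$ supported on $\mathcal I^c\times\mathcal J^c$. Let $sxy^\top$, with $s>0$, be a leading singular component of $H$. There is a set $S\subset(0,\infty)$ such that*
$$\mathcal H(X)-\mathcal H(X-sxy^\top)\ge\int_Sh'-g_\infty\psi(p)-4\lambda\|E\|,\tag{B.1}$$
*and, for every $\rho>0$,*
$$\int_{(0,\infty)\setminus S}\frac{2\rho^2\,dt}{t(\rho^2+t^2)}\le\log\frac{(1+\rho/(s\sqrt p))^2}{q}.\tag{B.2}$$

The third lemma gives the Frobenius bound.

**Lemma B.1.3.** *Let the structure be staggered, and let $M\ge\gamma$. Write $L=L_1+R$ and $L^*=L_1^*+R^*$, where $L_1$ and $L_1^*$ consist of the first $k$ singular components. Suppose that:*

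- *$F(L)\le F(L^*)$, and the first $k$ singular values of $L$ are at least $\gamma\lambda$;*
- *$L^*$ has unit overlap $p$, and $L_1$ has time overlap $q/4$;*
- *$\|R\|,\|R^*\|\le M\lambda$ and $\|E\|\le\gamma\lambda/(4M)$.*

*Then $\|L-L^*\|_F^2\le C(p,q,M)\,(\|E\|_{(k)}^2+\lambda\|R^*\|_{tr})$.*

We check the time overlap of $L_1$ by the following consequence of the triangle inequality.

(∗) If $L^*$ has time overlap $q$, and every unit vector in the row space of $L_1$ is within $\sqrt q/4$ of the row space of $L^*$, then $L_1$ has time overlap $q/4$.

*Proof of Theorem 3.2.1.* Take $\rho=\sqrt{s\lambda}$ in (B.2). This gives $\int_{(0,\gamma\lambda)\setminus S}dt/t\le\frac12\log(1/q_s)$, where
$$\log\frac1{q_s}=\Big(1+\frac{\gamma^2\lambda}s\Big)\log\frac{(1+\sqrt{\lambda/(sp)})^2}q.$$
By Lemma B.1.1, the right side of (B.1) is at least
$$g_\infty\{1-\psi(p)-\psi(q_s)\}-4c\lambda^2.$$
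Now $q_s\to q$ as $s/\lambda\to\infty$. By (3.2), this expression is positive for all $s>s_0\lambda$, if $s_0$ is large and $c$ is small.

Any completion with $\|H\|>s_0\lambda$ can thus be strictly improved, in finitely many deletions, to one with $\|H\|\le s_0\lambda$. By compactness, minimizers exist, and they all lie in this set. By Appendix A,
$$\|\widehat L-L^*\|\le(s_0+2)\lambda=:C_1\lambda.$$

Set $K=\gamma+C_1+4C_1/\sqrt q$ and $M=K+C_1$. Split $\widehat L=L_1+R$ at $k=r_1$. By Weyl's inequality, the first $r_1$ singular values of $\widehat L$ are at least $(K-C_1)\lambda$, and $\|R\|\le M\lambda$. A unit vector in the row space of $L_1$ has the form $\widehat L^\top u$ with $|u|\le1/((K-C_1)\lambda)$. It is within $\sqrt q/4$ of $L^{*\top}u$, so (∗) applies.

Let $L^\circ$ be $L^*$ with the singular values below $c\lambda$ removed, and put $E^\circ=\mathcal P_{\mathcal O}(Y-L^\circ)$. Then $L^\circ$ has overlap $(p,q)$, and
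$$\|E^\circ\|\le3c\lambda,\qquad\|E^\circ\|_{(r_1)}\le\|E\|_{(r_1)}+\|L^*-L^\circ\|_F.$$
For $c\le\gamma/(12M)$, Lemma B.1.3 applies with $L^\circ$ in place of $L^*$. Both $\|L^*-L^\circ\|_F^2$ and $c\lambda\sum_{j>r_1}\xi_j(L^\circ)$ are at most $\sum_{j>r_1}(\xi_j^*)^2$. This proves (3.3). □

### B.1.2 Proof of Theorem 3.2.2

**Step 1: reduction to a panel of fixed size.** It suffices to find a noiseless $k_0\times k_0$ example with $\lambda=1$, and constants $F_\infty$ and $c,C,\tau>0$, such that
$$F(L)-F_\infty\ge c(1+\|L\|_F)^{-\tau}\ \text{ for all }L,\qquad \min_{\|L\|_F\le s}F(L)-F_\infty\le Cs^{-\tau}\ \text{ for large }s.\tag{B.3}$$

To see this, repeat each unit and each period $n$ times. Put $W=I_{k_0}\otimes n^{-1/2}\mathbf 1_n$, and take $\lambda WL^*W^\top$ as the new signal. This preserves rank and overlap.

Compression by $W$ increases neither the loss nor the singular values. The new objective therefore satisfies $F_n(L)\ge\lambda^2F(W^\top LW/\lambda)$, with equality for matrices of the form $WBW^\top$. By (B.3), its infimum is not attained.

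If $\|B\|_F\le\alpha n$, then $\|WBW^\top\|_{\max}\le\alpha$. Applying (B.3) with $s=\alpha n/\lambda\to\infty$ shows that every constrained minimizer has Frobenius norm at least $c'\alpha n$. The signal has Frobenius norm $O(\lambda)=o(n)$ and max norm $O(\lambda/n)$, so the theorem follows.

**Step 2: the block example.** For $a,b>0$, put $\xi^2=a^2+b^2$ and
$$J_s=\begin{pmatrix}0&a&0\\a&0&b\\0&b&s\end{pmatrix}.$$
Let $L^*=J_0$, with only the last entry missing. It has rank two and overlap $(a^2/\xi^2,a^2/\xi^2)$. The function $f(s)=\mathcal H(J_s)$ is even, so take $s\ge0$.

The characteristic polynomial is $t(t^2-\xi^2)-s(t^2-a^2)$. Its roots are $-m,u,w$, with $0\le u<a<m\le\xi\le w$. Put $z=b^2/(w^2-a^2)$ and $y=b^2/(a^2-u^2)$. Then $s=w(1-z)=u(1+y)$, and Vieta's formulas give
$$m-u=zw,\qquad mu=a^2(1-z),\qquad w-m=uy,\qquad mw=\xi^2+u^2y.\tag{B.4}$$
Since $z^2w^2=z(b^2+a^2z)$, it follows that
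$$(m+u)^2-4a^2=z(b^2-4a^2+a^2z),\qquad m^2+u^2-2a^2=z(b^2-2a^2+a^2z).\tag{B.5}$$

Let $f_\infty=h(\infty)+2h(a)$, and note that $z\asymp(1+s)^{-2}$. By (B.4) and (B.5), both $m+u-2a$ and $(m-u)^2$ are $O(z)$. Since $h'$ is Lipschitz, $f(s)-f_\infty\le Cz$ for large $s$. By (A.1), we obtain (B.3) with $\tau=2$ once we show
$$f(s)-f_\infty\ge cz\quad\text{for all }s\ge0.\tag{B.6}$$

*Case (b).* Take $a=1/2$ and $\xi=\gamma$. Then $f(s)-f_\infty=h(m)+h(u)-a^2$. If $m\le1$, this is at least $z/8$ by (B.5). Otherwise it is at least $1/4$.

*Case (a).* Measure singular values in units of $\gamma\lambda$, and multiply $h$ by $(\gamma-\beta-1)/(\gamma\lambda)^2$. With $\nu=(1+\beta)/\gamma$, we then have $h=\chi$ on $[1,\infty)$ and
$$h'(t)\le1-t,\qquad h(t)\ge\chi-\tfrac12(1-t)^2\qquad(0\le t\le1),\tag{B.7}$$
with equality in both on $[\nu,1]$.

For $\gamma\ge40$ we have $0.486\le\chi<1/2$ and $\nu\le0.05$. Since $p<p_*$, we can choose $a\in[1/4,(1-\chi)/2)$ with $a^2/(1-a)^2\ge p$. Put $\xi=1-a$. Then
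$$a\le0.26,\qquad b^2=1-2a\in[0.48,0.5],\qquad z_0:=\frac{b^2}{1-a^2}\in[0.514,0.54].$$

Suppose $w\ge1$. Then $z\le z_0$, so $(m+u)^2=zb^2+a^2(2-z)^2\le0.415$ and $m+u+2a\le1.17$. By (B.5) and (B.7),
$$f(s)-f_\infty\ge z\Big\{\frac{b^2-4a^2+a^2z}{1.17}-\frac{b^2-2a^2+a^2z}2\Big\}\ge z(0.354\,b^2-2.42\,a^2)\ge0.006\,z.$$

Suppose $w\le1$. Both $z$ and $zw$ decrease in $w$, so both are at least $z_0$. By (B.4), $u(u+0.514)\le0.486a^2$. Hence $u\le0.06$ and $y\le8.5$. Also $m+w+2\xi\le3.25$. By (B.4) and the equality case of (B.7),
$$f(s)-f(0)=h(u)+u^2y\Big\{\frac{y+4}{m+w+2\xi}-\frac{y+2}2\Big\}\ge h(u)-12u^2.$$
The ratio $h(t)/t^2$ is nonincreasing, and $h(0.06)\ge0.486-0.4418>12(0.06)^2$. Thus $f(s)\ge f(0)$. Finally, $f(0)-f_\infty=1-2a-\chi>0$. This proves (B.6).

**Step 3: the staggered example.** Let $a=p/4$, $b=\sqrt{p(1-p)}/4$ and $d=(1-p)/4$. For a large integer $k$, put
$$L^*=\begin{pmatrix}aI_k&bI_k\\bI_k&dI_k\end{pmatrix},\qquad t_i=2k,\quad t_{k+i}=k+i\quad(i\le k).$$
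This matrix has overlap $(p,p)$. A completion replaces $dI_k$ by an upper triangular matrix $D$ with diagonal entries $d$. Set
$$F_\infty=\tfrac k2(a^2+2b^2)+g_\infty-b^2,\qquad\tau=\frac2{k-1}.$$

For the upper bound in (B.3), we use a standard border-rank degeneration. Write the rank-one matrix $(d\rho^{j-i})_{i,j}$ as $sxy^\top$ with unit vectors $x,y$. Then $s\asymp\rho^{k-1}$ as $\rho\to\infty$. The rank-one matrix
$$Z=\begin{pmatrix}b^2yx^\top/s&b\,yy^\top\\b\,xx^\top&s\,xy^\top\end{pmatrix}$$
has $\|Z\|_F\asymp s$ and $F(Z)\le F_\infty+O(s^{-1}+\rho^{-2})=F_\infty+O(s^{-\tau})$.

For the lower bound, let $X$ be a completion with singular values $\xi_j$, exactly $m$ of which exceed $1$. Let $Z$ now be its rank-$m$ truncation, so that
$$\mathcal H(X)=\sum_{j\le m}h(\xi_j)+\tfrac12\|X-Z\|_F^2.$$
The first $k$ rows of $X$ have operator norm at most $1/4$, as do its first $k$ columns. So the first halves of its $j$-th singular vectors have length at most $1/(4\xi_j)$, and $\operatorname{tr}Z_{11}\le\sum_{j\le m}1/(16\xi_j)$. We use this on the upper left block and the Eckart–Young theorem on the other three blocks. This gives
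$$\mathcal H(X)-F_\infty\ge\sum_{j\le m}\Big\{h(\xi_j)-b^2-\frac1{64\xi_j}\Big\}-(g_\infty-b^2)+\frac12\sum_{j>m}\xi_j(D)^2.\tag{B.8}$$
Each term in braces is at least $0.4$. Since $\det D=d^k$, the AM–GM inequality gives, for $m<k$,
$$\sum_{j>m}\xi_j(D)^2\ge(k-m)d^2(d/\xi_1)^{2m/(k-m)}.\tag{B.9}$$

Take $k$ large in terms of $p,\beta,\gamma$. There are three cases.

- If $\xi_1<\gamma$, the right side of (B.8) is at least $1$. This follows from the first sum when $m\ge3(g_\infty+1)$, and from (B.9) otherwise.
- If $\xi_1\ge\gamma$ and $m\ge2$, it is at least $0.4-1/64$.
- If $\xi_1\ge\gamma$ and $m=1$, it is at least $\frac12(k-1)d^2(d/\xi_1)^\tau-1/(64\xi_1)\ge\xi_1^{-\tau}$.

Together with (A.1), this proves (B.3). □

### B.1.3 Proof of Theorem 3.2.3

We need noise bounds that hold for all adoption patterns at once.

**Lemma B.1.4.** *Under Assumption 2.1.1, with probability at least $1-2e^{-(N+T)}$, every staggered $\mathcal O$ and every matrix $A$ satisfy*
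$$\|\mathcal P_{\mathcal O}\varepsilon\|\le C\sigma\sqrt{N+T},\qquad\langle\mathcal P_{\mathcal O}\varepsilon,A\rangle\le\omega\sqrt{\operatorname{rank}A}\,\|\mathcal P_{\mathcal O}A\|_F,$$
*where $\omega=C\sigma\sqrt{(N+T)\log(2T)}$ and $C$ is absolute.*

*Proof of Theorem 3.2.3.* On this event, and for large $C_0$, we have $\|E\|\le\lambda/4$ and $\omega^2\le\lambda^2/(32r)$.

Let $F(L)\le F(L^*)$. Write $L=L_1+R$, where $L_1$ contains the $k$ singular values that are at least $\gamma\lambda$. Put $\Delta=L-L^*$ and $W=\mathcal P_{\mathcal O}(L_1-L^*)$. Since $G(R)\ge\frac\lambda2\|R\|_{tr}$,
$$\tfrac12\|\mathcal P_{\mathcal O}\Delta\|_F^2+\tfrac\lambda4\|R\|_{tr}+(k-r)g_\infty\le\omega\sqrt{k+r}\,\|W\|_F.$$
Because $\|R\|_F^2\le\gamma\lambda\|R\|_{tr}$, the first two terms sum to at least $\|W\|_F^2/(8\gamma)$. Young's inequality then gives
$$\frac{\|W\|_F^2}{16\gamma}+(k-r)g_\infty\le4\gamma\omega^2(k+r)\le g_\infty\frac{k+r}{4r}.$$

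This is impossible for $k>r$. For $k<r$ it gives $\|W\|_F^2\le24\gamma^2\lambda^2(r-k)$. However, $\xi_r(L^*_{\mathcal I\mathcal J})\ge\sqrt{pq}\,\xi_r^*\ge15\gamma\lambda$, so the Eckart–Young theorem gives $\|W\|_F^2\ge225\gamma^2\lambda^2(r-k)$. Hence $k=r$ and $\|W\|_F\le3\gamma\lambda$.

The rows of $L_1$ indexed by $\mathcal I$ therefore form a matrix whose $r$-th singular value is at least $\sqrt p\,\xi_r^*-3\gamma\lambda\ge12\gamma\lambda/\sqrt q$. This matrix has the same row space as $L_1$, and it is within $3\gamma\lambda$ of the corresponding rows of $L^*$. So (∗) applies.

Lemma B.1.3 with $M=\gamma$ gives $\|L-L^*\|_F^2\le Cr\|E\|^2$. This holds throughout the closed set $\{F\le F(L^*)\}$, which proves both existence and (3.4). □

### B.1.4 Proof of Theorem 3.2.4

The matrix $D_1L^*D_2$ has unit and time overlap $1/(1+\eta^2)\ge1-\eta^2$. Its $j$-th singular value is at least $\eta^2\sqrt{pq}\,\xi_j^*$.

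Put $\widetilde E=\mathcal P_{\mathcal O_+}(D_1(Y-L^*)D_2)$, and suppose $\|\widetilde E\|\le\eta\lambda$. Proposition A.1.1 gives uniqueness and convergence. Theorem 3.2.1 gives, after undoing the weights,
$$\|\widehat L_w-L^*\|_F^2\le\frac C{pq}\big(\|\widetilde E\|_{(r)}^2+r_2\lambda^2\big).\tag{B.10}$$

It remains to bound $\widetilde E$. The $n\times m$ matrices of rank at most $k$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(n+m+1)k}$ [Candès and Plan, 2011, Lemma 3.1]. A difference of two such matrices splits into two orthogonal pieces of rank at most $k$. Hence $\|\cdot\|_{(k)}$ is at most twice the largest inner product with the net.

So a fixed $n\times m$ submatrix of $\varepsilon$ satisfies $\|\cdot\|_{(k)}^2\le C\sigma^2\{k(n+m)+x'\}$ with probability at least $1-e^{-x'}$. Take $x'=x+n\log(eN/n)+n+m+k$. A union bound covers all $k$, all row sets and all column sets $[m]$, with total failure probability at most $e^{-x}$.

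The three observed blocks of $\widetilde E$ are submatrices of $\varepsilon_{\mathcal I\mathcal J}$, $\eta\sqrt q\,\varepsilon_{\mathcal I,[T]}$ and $\eta\sqrt p\,\varepsilon_{[N],\mathcal J}$. Since $pN\le N_0$ and $qT\le T_0$,
$$\|\widetilde E\|_{(k)}^2\le C\sigma^2\{k(N_0+T_0)+N_0\ell+x\}\quad\text{for all }k.$$
The case $k=1$ gives $\|\widetilde E\|\le\eta\lambda$. The case $k=r$ and (B.10) give (3.5). If adoption is independent of $\varepsilon$, condition on it and omit the union over row sets. □

### B.1.5 Proof of Corollary 3.2.5

We use the matrix Chernoff bound [Tropp, 2012, Theorem 1.1] in the following form. Suppose independent positive semidefinite $T\times T$ matrices have norm at most $B$, and their sum has expectation $I$. Then the sum dominates $I/2$ with probability at least $1-Te^{-1/(8B)}$.

Let $L_0$ and $L_1$ be the rows of $L^*$ in $\mathcal I$ and $\mathcal I^c$. Put $\rho=32\alpha^2T\log(N+T)$ and $A=L_0^\top L_0+\rho I$. Then $\mathbb EA\succeq p_cL^{*\top}L^*+\rho I$.

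Normalize $A$ by $\mathbb EA$, and split $\rho I$ into small deterministic summands. The Chernoff bound applies with $B=\alpha^2T/\rho$. With probability at least $1-(N+T)^{-3}$, it gives $\|L_1A^{-1/2}\|^2\le2/p_c$.

Define $L^\circ$ by keeping $L_0$ and replacing $L_1$ by $\Gamma L_0$, where $\Gamma=L_1A^{-1}L_0^\top$. Since $\|\Gamma\|^2\le2/p_c$, the matrix $L^\circ$ has unit overlap $p_c/3$. Its row space lies in that of $L^*$, so it has time overlap $q$ and rank at most $r$.

The difference $L^*-L^\circ$ vanishes on $\mathcal I$ and equals $\rho L_1A^{-1}$ on $\mathcal I^c$. It has rank at most $r$ and squared operator norm at most $2\rho/p_c$. The weighted noise relative to $L^\circ$ therefore has norm at most $2(\|\varepsilon\|+\sqrt\rho)$.

For large $C_0$, this is at most $\eta\lambda$ outside an event of probability $(N+T)^{-3}$. Then (B.10) gives $\|\widehat L_w-L^\circ\|_F^2\le Cr\lambda^2/(p_cq)$. Combining this with $\|L^\circ-L^*\|_F^2\le2r\rho/p_c$ completes the proof. □

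### B.1.6 Proof of Theorem 3.2.6

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. It suffices to prove each of the three terms separately.

**The terms in $r$.** Fix $\mathcal I$. Choose $U$ and $V$ with $r$ orthonormal columns such that $U_{\mathcal I}^\top U_{\mathcal I}=(N_0/N)I$ and $V_{\mathcal J}^\top V_{\mathcal J}=(T_0/T)I$. Let $L^*=(\xi U+B)V^\top$, where $B$ vanishes on $\mathcal I$ and has independent symmetric entries $\pm\sigma\sqrt{T/T_0}$ elsewhere. For large $\xi$, the overlap and singular value requirements hold.

The data reduce to independent observations $\mathcal N(B_{ij},\sigma^2T/T_0)$. Each entry has Bayes risk at least $\Phi(-1)\sigma^2T/T_0$. This gives the term $r/T_0$, and transposition gives $r/N_0$.

One can instead support $U$ and $V$ on $\mathcal I$ and $\mathcal J$, and let all entries of $B$ be $\pm\sigma$. The same argument then shows that (3.4) is optimal for any $p,q<1$, even with complete data.

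**The logarithmic term.** We may assume $N/N_0\ge20$, since otherwise $r/T_0$ dominates up to a constant. Define $\delta$ by $\Phi(-\delta/2)=N_0/N$, so that $\delta^2\ge c\log(N/N_0)$. Put $d=\delta\sigma/\sqrt{T_0}$, and take any $m\ge d$.

Let $u_i=m+dB_i$, where the $B_i$ are independent Bernoulli$(1/2)$ variables. In model $j\in\{0,1\}$, set
$$L^*_{it}=u_i\quad(t\le T_0),\qquad L^*_{it}=\frac{m}{m+jd}\,u_i\quad(t>T_0).$$
These matrices have rank one, and they have the required overlap for every $\mathcal I$ of size $N_0$.

Let $z_i=\sum_{t\le T_0}(Y_{it}-m)/(\sigma\sqrt{T_0})$. In model $j$, mark unit $i$ with probability
$$\mathbf 1\{B_i=j\}\,\frac{\varphi(z_i)\wedge\varphi(z_i-\delta)}{\varphi(z_i-j\delta)}.$$
The pre-treatment outcomes and the marks have the same joint law in both models. Marked units have mean $m$ after $T_0$ in both models.

The number of marks is binomial with integer mean $N_0$. So the event $\mathcal A$ that there are at least $N_0$ marks has probability at least $1/2$. On $\mathcal A$, let $\mathcal I$ be the first $N_0$ marked units. Otherwise let $\mathcal I=[N_0]$. The laws of the observed data, restricted to $\mathcal A$, coincide in the two models.

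Let $\bar B$ be the average of the $B_i$. The average of $L^*$ over the columns $t>T_0$ is $m+d\bar B$ in model $0$. It is at most $m-d(1-\bar B)/2$ in model $1$.

In one of the two models, the corresponding average of the estimator falls on the wrong side of $m$, or equals $m$, with probability at least $1/4$. Each of the events $\bar B<1/4$ and $\bar B>3/4$ has probability at most $e^{-N/8}<1/8$. In that model, the MSE is therefore at least $d^2/128$ with probability at least $1/8$. □

## B.2 Proof of Lemmas and Proposition

### B.2.1 Proof of Lemma B.1.1

The function $\phi(t)=th'(t)$ is bounded, which gives continuity of $\psi$. The ratio $h'(t)/t$ is nonincreasing, so $h(\sqrt p\,x)\ge p\,h(x)$ and $\psi(p)\le1-p$.

On $(0,\gamma\lambda)$, the function $\phi$ is strictly log-concave and tends to zero at both ends. Its superlevel sets are thus intervals, and they take every positive $dt/t$-measure. Among sets of a given measure, a superlevel set maximizes $\int_S\phi\,dt/t=\int_Sh'$. An interval of measure $\frac12\log(1/p)$ has the form $[\sqrt p\,x,x]$. This proves the integral bound.

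Now use the units of (B.7). For $a\in[\nu,1/2]$, the interval $[a,1-a]$ is a superlevel set of $\phi$. Hence
$$\psi\Big(\frac{a^2}{(1-a)^2}\Big)=\frac{1-2a}{2\chi}.$$
This equals $1/2$ at $a=(1-\chi)/2$, which is at least $\nu$ in the stated cases. Since $\psi$ is nonincreasing, the last claim follows. □

### B.2.2 Proof of Lemma B.1.2

**Removing the noise.** Let $U$ be an orthonormal basis of the column space of $L^*$. Let $z$ be supported on $\mathcal I$, with $z_{\mathcal I}=U_{\mathcal I}(U_{\mathcal I}^\top U_{\mathcal I})^{-1}U^\top x$. Since $x$ is supported on $\mathcal I^c$, unit overlap gives $|z|^2\le(1-p)/p$.

Put $\tilde x=x-z$ and $H'=H-sxy^\top$. Then $\tilde x^\top(L^*+H')=0$. In the same way we obtain $\tilde y$ with
$$(L^*+H')\tilde y=0,\qquad y^\top\tilde y=1,\qquad|\tilde y|^2\le1/q.$$

Obtain $E'$ from $E$ by projecting out $\tilde x$ on the left and $\tilde y$ on the right. Then $\|E-E'\|_{tr}\le2\|E\|$. By Mirsky's inequality, $\mathcal H$ is $\lambda$-Lipschitz in nuclear norm. At a total cost of $4\lambda\|E\|$, we may therefore compare
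$$X_0=L^*+H'+E'\qquad\text{and}\qquad X_s=X_0+sxy^\top.$$

**Two rank-one updates.** Let $B=(I-xx^\top)X_0$, $w_0=X_0^\top x$ and $w_s=w_0+sy$. Then
$$X_0^\top X_0=B^\top B+w_0w_0^\top,\qquad X_s^\top X_s=B^\top B+w_sw_s^\top.$$
Moreover $w_0=B^\top z$, $B\tilde y=0$ and $w_s^\top\tilde y=s$.

We use the finite-dimensional form of the spectral shift function [Krein, 1953]. For a vector $w$, let $a_j$ and $a_j^+$ be the square roots of the ordered eigenvalues of $B^\top B$ and $B^\top B+ww^\top$. By interlacing, the intervals $(a_j,a_j^+)$ are disjoint. Their union $S(w)$ satisfies
$$\sum_j\{h(a_j^+)-h(a_j)\}=\int_{S(w)}h',\qquad\int_{S(w)}\frac{2t\,dt}{\rho^2+t^2}=\log D_w(\rho),$$
where $D_w(\rho)=1+w^\top(\rho^2I+B^\top B)^{-1}w$. The second identity is the matrix determinant lemma. Thus
$$\mathcal H(X_s)-\mathcal H(X_0)=\int_{S(w_s)}h'-\int_{S(w_0)}h'.$$

Since $w_0=B^\top z$, we have $D_{w_0}(\rho)\le1+|z|^2\le1/p$. Letting $\rho\downarrow0$ and using Lemma B.1.1 gives $\int_{S(w_0)}h'\le g_\infty\psi(p)$. This proves (B.1) with $S=S(w_s)$.

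For $0<\epsilon<\rho$, the null vector $\tilde y$ and the triangle inequality give, respectively,
$$D_{w_s}(\epsilon)\ge\frac{qs^2}{\epsilon^2},\qquad D_{w_s}(\rho)\le1+\Big(|z|+\frac s\rho\Big)^2\le\Big(\frac1{\sqrt p}+\frac s\rho\Big)^2.$$
The integrand below has integral $\log(\rho^2/\epsilon^2)$ over $(0,\infty)$. Therefore
$$\int_{(0,\infty)\setminus S}\Big(\frac{2t}{\epsilon^2+t^2}-\frac{2t}{\rho^2+t^2}\Big)dt=\log\frac{\rho^2D_{w_s}(\rho)}{\epsilon^2D_{w_s}(\epsilon)}\le\log\frac{(1+\rho/(s\sqrt p))^2}q.$$
Monotone convergence as $\epsilon\downarrow0$ gives (B.2). □

### B.2.3 Proof of Lemma B.1.3

Put $\Delta=L-L^*$ and $\Delta_1=L_1-L_1^*$. With $U$ as above, define $\Pi v=U(U_{\mathcal I}^\top U_{\mathcal I})^{-1}U_{\mathcal I}^\top v_{\mathcal I}$. Then $\Pi L_1^*=L_1^*$ and $\|\Pi\|\le p^{-1/2}$.

The row space of $L_1$ likewise gives a matrix $\Pi'$ with $L_1\Pi'=L_1$ and $\|\Pi'\|\le2q^{-1/2}$. Right multiplication by $\Pi'$ uses only the columns in $\mathcal J$. Since $(I-\Pi)\Delta_1(I-\Pi')=0$,
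$$\Delta_1=\Pi\Delta_1+\Delta_1\Pi'-\Pi\Delta_1\Pi'.$$
The right side involves only observed entries of $\Delta_1$. Hence
$$\|\Delta_1\|_F\le\frac6{\sqrt{pq}}\big(\|\mathcal P_{\mathcal O}\Delta\|_F+\|R\|_F+\|R^*\|_F\big).\tag{B.11}$$

By concavity, $g(t)\ge\gamma\lambda t/(2M)$ on $[0,M\lambda]$. Also $G(L_1)=kg_\infty\ge G(L_1^*)$, and $\Delta_1$ has rank at most $2k$. So $F(L)\le F(L^*)$ implies
$$\tfrac12\|\mathcal P_{\mathcal O}\Delta\|_F^2+\frac{\gamma\lambda}{4M}\|R\|_{tr}\le\sqrt2\,\|E\|_{(k)}\|\Delta_1\|_F+2\lambda\|R^*\|_{tr}.$$
We have $\|R\|_F^2\le M\lambda\|R\|_{tr}$, and the same holds for $R^*$. With (B.11), this gives
$$\|\Delta_1\|_F^2+\|R\|_F^2+\|R^*\|_F^2\le C\big(\|E\|_{(k)}\|\Delta_1\|_F+\lambda\|R^*\|_{tr}\big).$$
Young's inequality finishes the proof. □

### B.2.4 Proof of Lemma B.1.4

A variable $Z$ with $P(|Z|>x)\le2e^{-x^2/(2\sigma^2)}$ satisfies $\mathbb Ee^{Z^2/(4\sigma^2)}\le3$. For a unit vector $v$, Doob's inequality shows that this applies to each of the independent variables
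$$Z_i(v)=\max_t\Big|\sum_{s\le t}\varepsilon_{is}v_s\Big|.$$
Hence $\sum_iZ_i(v)^2\le4\sigma^2(N\log3+x)$ with probability at least $1-e^{-x}$. The function $v\mapsto(\sum_iZ_i(v)^2)^{1/2}$ is a seminorm, and it dominates $|(\mathcal P_{\mathcal O}\varepsilon)v|$ for every staggered $\mathcal O$. A $1/2$-net of size $5^T$ gives the first bound.

For the second bound, fix $\mathcal O$. Split each $[t_i]$ into dyadic intervals according to the binary expansion of $t_i$. Grouping the units that use the same interval partitions $\mathcal O$ into rectangles $\mathcal R$, of sizes $n_{\mathcal R}\times m_{\mathcal R}$, with
$$\sum_{\mathcal R}(n_{\mathcal R}+m_{\mathcal R})\le(N+T)\log_2(2T).$$
Trace duality on each rectangle and the Cauchy–Schwarz inequality give
$$\langle\mathcal P_{\mathcal O}\varepsilon,A\rangle\le\Big(\sum_{\mathcal R}\|\varepsilon_{\mathcal R}\|^2\Big)^{1/2}\sqrt{\operatorname{rank}A}\,\|\mathcal P_{\mathcal O}A\|_F.$$
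Using $1/4$-nets on both spheres, $\mathbb E\exp\{\|\varepsilon_{\mathcal R}\|^2/(16\sigma^2)\}\le27^{n_{\mathcal R}+m_{\mathcal R}}$. The submatrices $\varepsilon_{\mathcal R}$ are independent. Markov's inequality and a union bound over the $T^N$ structures complete the proof. □

### B.2.5 Proof of Proposition A.1.1

Let $\delta=\min\{1/30,1/(12\kappa)\}$. Take $\eta\le\delta/4$ so small that $\eta^2g_\infty+4\eta\lambda^2<\delta^2\lambda^2/800$. Let $\mathcal B$ be the set of completions $L^*+E+H$ with $\|H\|\le\delta\lambda$. Let $P$ and $Q$ be the coordinate projections onto $\mathcal I^c$ and $\mathcal J^c$.

**All minimizers lie in $\mathcal B$.** If $s=\|H\|>\delta\lambda$, use (B.2) with $\rho=\delta\lambda/10$. Its right side is below $1/2$, and its integrand is at least $1/\rho$ on $(0,\rho)$. So $S$ covers at least half of $(0,\rho)$, and $\int_Sh'\ge\rho^2/8$. By (B.1), deleting the leading component strictly lowers $\mathcal H$. Minimizers therefore exist and lie in $\mathcal B$.

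**Contraction.** Let $X\in\mathcal B$, so that $\|X-L^*\|\le2\delta\lambda$. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto the left and right singular spaces of $X$ above $\lambda$.

A unit vector in the range of $\Pi_U$ equals $Xv$ with $|v|\le1/\lambda$. Hence $\|P\Pi_U\|\le\eta(1+2\delta)+2\delta\le3\delta$. Similarly, $\|\Pi_VQ\|\le3\delta$.

For a second point $X'\in\mathcal B$, the difference $\Gamma=\mathcal D(X)-\mathcal D(X')$ equals $\Pi_U\Gamma+(I-\Pi_U)\Gamma\Pi_{V'}$. Therefore
$$\|\mathcal M(X)-\mathcal M(X')\|_F=\|P\Gamma Q\|_F\le6\delta\kappa\|X-X'\|_F\le\tfrac12\|X-X'\|_F.$$

**Invariance.** Put $Z=X\Pi_V-\mathcal D(X)$. Then $Z=\Pi_UZ\Pi_V$, $\|Z\|\le\lambda$, and
$$\mathcal D(X)-L^*=(X-L^*)\Pi_V-L^*(I-\Pi_V)-Z.$$
Since $\|L^*(I-\Pi_V)\|\le2\lambda$,
$$\|P(\mathcal D(X)-L^*)Q\|\le(6\delta^2+2\eta+9\delta^2)\lambda\le\delta\lambda.$$
So $\mathcal M$ maps $\mathcal B$ into itself.

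**Initial value.** By overlap, $L^*_{\mathcal I^c,[T]}=\Gamma_1L^*_{\mathcal I,[T]}$ and $L^*_{[N],\mathcal J^c}=L^*_{[N],\mathcal J}\Gamma_2$, with $\|\Gamma_i\|\le2\eta$. Thus $Y_{\mathcal I^c\mathcal J}=\Gamma_1A+W_1$ and $Y_{\mathcal I\mathcal J^c}=A\Gamma_2+W_2$, with $\|W_i\|\le2\eta\lambda$. The error of $X^0$ on the missing block is
$$\Gamma_1(A_\lambda-L^*_{\mathcal I\mathcal J})\Gamma_2+\Gamma_1AA_\lambda^\dagger W_2+W_1A_\lambda^\dagger A\Gamma_2+W_1A_\lambda^\dagger W_2.$$
Its norm is at most $20\eta^2\lambda\le\delta\lambda$, so $X^0\in\mathcal B$.

By Appendix A, every global minimizer $\widehat L$ equals $\mathcal D(\widehat X)$ for a fixed point $\widehat X\in\mathcal B$ of $\mathcal M$. The contraction has only one fixed point, so $\widehat L$ is unique. Finally,
$$\|\mathcal D(X^k)-\widehat L\|_F\le\kappa\,2^{-k}\cdot2\delta\lambda\sqrt{N\wedge T}\le2^{-k}\lambda\sqrt{N\wedge T}.\qquad\square$$
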